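# How Much Must Lazy Propagation Remember? Tight Memory and Time Bounds for Graph Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable graph unlearning avoids re-propagation by repairing stored embeddings after each removal. Personalized PageRank (PPR) needs a constant number of stored vectors for this. ScaleGUN extends the method to Generalized PageRank (GPR) by storing vectors for each of the $L$ propagation levels. We ask whether any data structure can do with less.

We determine the answer up to constant factors. Let the accuracy be $\varepsilon=n^{-a}$ on $n$-node graphs, with $0<a\le 1/2$, and let $L$ be at most a small power of $n$. For any fixed time exponent strictly between those of push ($\varepsilon^{-1}$) and memoryless sampling ($\varepsilon^{-2}$), the number of vectors needed per feature is $\Theta(\min\{L,\log n\})$ for SGC and $\Theta(\log n\cdot\log(1+L/\log n))$ for the worst GPR filter. Per-level storage is therefore optimal up to logarithmic depth, and no further. The lower bounds are unconditional, allow arbitrary encodings and graph probes, and extend to certified mechanisms that store no embeddings. For 2-hop SGC with near-linear memory, we also prove the tight trade-off $U^2Q=\tilde\Theta(\varepsilon^{-2})$ between update time $U$ and query time $Q$.

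## 1 Introduction

Certified graph unlearning asks for a model that, after some data is removed, is distributed almost as if it had been retrained (Guo et al., 2020; Chien et al., 2022). For linear graph networks such as SGC (Wu et al., 2019), most of the cost lies in propagating the features again. ScaleGUN (Yi & Wei, 2025) replaces this step with lazy local propagation, which keeps approximate embeddings and repairs them near each removed edge.

**Motivations.** Lazy propagation is paid for in memory. Earlier dynamic methods handle PPR with one reserve vector and one residue vector per feature (Zhang et al., 2016; Zheng et al., 2022). Yi and Wei argue in their Appendix D.1 that these methods do not carry over to GPR, which calls for one such pair at every level. On ogbn-papers100M, a single vector for each of the 128 features occupies about 57 GB in single precision.

That argument concerns one algorithm. Another data structure could compress the levels, share them between features, or recover them by reading the graph. Depth alone cannot be the obstacle, since PPR has infinite depth.

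**Contributions.** We study the question: *what must a fast propagation framework store, and how fast can it then be?*

- **A memory lower bound for every filter.** We attach a numerical rank to the filter weights. A framework that stores much less than this many vectors is almost as slow as one that stores nothing (Theorem 4.1). The bound extends to certified mechanisms (Corollary 4.4).
- **Matching frameworks built from PPR.** Short stacks of PPR computations maintain any GPR filter (Theorem 3.3). Their memory meets the lower bound for SGC and for the worst filter (Theorem 4.3).
- **A tight update–query trade-off.** For the 2-hop model used in the ScaleGUN experiments, push followed by random walks is optimal, up to logarithmic factors, among frameworks with near-linear memory (Theorem 4.5).

| Filter | Vectors per feature, previously | This paper |
|---|---|---|
| PPR | $O(1)$ | |
| SGC of depth $L$ | $O(L)$ | $\Theta(\min\{L,\log n\})$ |
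| Worst GPR filter of depth $L$ | $O(L)$ | $\Theta(\log n\cdot\log(1+L/\log n))$ |

## 2 Preliminaries

**Notation.** Graphs are simple and undirected, with $n$ nodes and a permanent self-loop added at each node. The adjacency and degree matrices are $A$ and $D$, and $d(u)$ is the degree of $u$. Put $P=D^{-1/2}AD^{-1/2}$ and $W=D^{-1}A$.

A *filter of depth $L$* is $w(t)=\sum_{\ell=0}^Lw_\ell t^\ell$ with $\sum_\ell|w_\ell|\le1$. SGC is $w(t)=t^L$. There are $F$ signals, or feature columns. A signal $x$ has embedding $z=w(P)x$. Writing $h=D^{-1/2}x$, we have
$$D^{-1/2}z=w(W)h .$$
We measure signals and errors in the same degree-scaled norm, and assume $\|h\|_\infty\le1$ throughout the removals. This holds in particular when all features lie in $[-1,1]$.

**Propagation frameworks.** An *$\varepsilon$-framework* preprocesses the data and then serves edge removals and node queries. On every fixed sequence of operations, a query at $u$ returns all $F$ values $z(u)$ within $\varepsilon\sqrt{d(u)}$, with probability at least $1-1/n$. A Euclidean error of at most $\varepsilon$ per signal, the form of guarantee used by ScaleGUN, implies this.

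The framework can read the current graph and features. A degree, a feature, an entry of a sorted adjacency list, or an edge test costs one probe. Its own memory holds $S$ bits, encoded in any way. We call $n\log_2 n$ bits a *vector*.

It has update time $U\ge1$ and query time $Q\ge1$ if any $k$ removals and $k'$ queries take expected time at most $kU+k'Q$. Preprocessing is not charged. Our lower bounds count only probes.

**Certified removal.** Loss perturbation (Guo et al., 2020) trains on $n_t$ nodes by minimizing $\mathcal L(\omega)+\mathbf b^\top\omega$, where $\mathbf b\sim\mathcal N(0,\sigma^2I)$ and
$$\mathcal L(\omega)=\sum_i\log\big(1+e^{-y_i\omega^\top z_i}\big)+\tfrac{\lambda_0n_t}{2}\|\omega\|^2 .$$
Here $z_i\in\mathbb R^F$ is the exact embedding of node $i$. A mechanism is *$(1,\delta)$-certified* if the probabilities $p,p'$ that it and retraining give to any set of models satisfy $p\le ep'+\delta$ and $p'\le ep+\delta$.

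**Push and sampling.** Dynamic push maintains PPR with constant teleportation probability in amortized time $O(1/\varepsilon)$ (Zhang et al., 2016; Banihashem et al., 2026). At the other extreme, averaging $h$ over the endpoints of $O(\varepsilon^{-2}\log(nF))$ random walks answers a query for any filter with no stored vectors. We study the range between these costs.

## 3 Lazy Propagation with Few Vectors

We first allow the levels of a propagation scheme to feed back into one another. A *network* is a Markov chain $\Pi$ on states $0,\dots,B$ that stops at state $0$. Every other state has at most two successors and reaches $0$ in at most $H$ expected steps. The network defines vectors
$$y^0=h,\qquad y^j=W\sum_i\Pi_{ji}y^i\quad(1\le j\le B).$$

**Lemma 3.1.** *Let $1/\theta$ be a positive integer. Under edge removals, one can deterministically maintain reserves $q^j$ with $\|q^j-y^j\|_\infty\le2\theta(H+1)$. The update time is $O(B^2H/\theta)$, and the memory is $O(B)$ numbers of $O(\log(nB/\theta))$ bits per node.*

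*Remark.* The lemma is the usual potential argument for dynamic push. The path $L\to L-1\to\dots\to0$ gives the per-level scheme of ScaleGUN, with degree-scaled thresholds. A single state with a loop gives PPR.

Let $R_\alpha(\mu)=\alpha\mu/(1-(1-\alpha)\mu)$. Given a vector $y$ of the network, the two new states
$$y'=W\big(\alpha y+(1-\alpha)y''\big),\qquad y''=Wy'$$
compute $y''=R_\alpha(W^2)y$. We call this a *PPR stage*. A stack of stages computes the powers of $R_\alpha(W^2)$.

Real-pole rational approximation is classical (Saff et al., 1976). Here the coefficients must also be small, because they multiply the error that push leaves behind.

**Lemma 3.2.** *For $\gamma\in(0,1]$ and $k\ge1$, there is an integer $J=\Theta_\gamma(k)$ with the following property. Let $J\le M\le N<2M$ be integers and put $\alpha=J/(2M)$. Then some polynomial $p$ of degree less than $3J$, whose coefficients have absolute sum $O_\gamma(e^{\gamma k})$, satisfies*
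$$|\mu^N-p(R_\alpha(\mu))|\le e^{-k}\qquad(0\le\mu\le1).$$

Two stacks, one for each parity, thus serve all levels in a dyadic range.

**Theorem 3.3 (Upper bound).** *Fix $\gamma\in(0,1]$, let $0<\varepsilon\le1$, and put $k=\ln(2n/\varepsilon)$. Every filter of depth $L$ has a deterministic $\varepsilon$-framework that stores the embeddings explicitly and has update time $O_\gamma(FL^4(n/\varepsilon)^\gamma/\varepsilon)$. Per node and signal, it stores*
$$O_\gamma\big(k\log(1+L/k)\big)$$
*numbers of $O_\gamma(\log(nL/\varepsilon))$ bits. For SGC, $O_\gamma(\min\{L,k\})$ such numbers suffice.*

Running this framework at accuracy $\varepsilon/n$ gives Euclidean error $\varepsilon$ per signal, with the same order of memory.

## 4 Lower Bounds for Propagation and Unlearning

### 4.1 Memory of propagation frameworks

Define
$$K_w(\mu,\lambda)=\sum_{p,q\ge0}w_{p+q+3}\,\mu^p\lambda^q ,$$
where $w_\ell=0$ for $\ell>L$. The *rank* $\rho_w(\kappa)$ is the largest $\rho$ for which there are points $\mu_1,\dots,\mu_\rho,\lambda_1,\dots,\lambda_\rho\in[0,1]$ such that the matrix $[K_w(\mu_j,\lambda_i)]$ has smallest singular value at least $\kappa$. It is at most $L$. For the infinite geometric weights of PPR, $K_w$ factors and the rank is at most one.

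**Theorem 4.1 (Lower bound for every filter).** *Let $\kappa\in(0,1]$, and let $\Lambda$ be an integer with*
$$\Lambda\ge200L^3F\kappa^{-1}\log_2n,\qquad\Lambda^{14}\le1/\varepsilon\le\sqrt n .$$
*Every $\varepsilon$-framework for $w$ with $U+Q\le\varepsilon^{-2}\Lambda^{-13}$ has*
$$S\ge\tfrac1{100}\,nF\rho_w(\kappa)\log_2\Lambda .$$
*This holds even if it only has to serve one removal followed by one query.*

**Lemma 4.2.** *Let $L\ge3$ and $k\ge1$.*

1. *If $w_L\ne0$, then $\rho_w(\kappa)=L-2$ for all small enough $\kappa$.*
2. *SGC has $\rho_w(e^{-k})\ge\min\{L-2,\lfloor k/10\rfloor\}$.*
3. *If $100k\le L\le e^{k/4}$, some filter of depth $L$ has $\rho_w(e^{-k})\ge\lfloor\frac k{40}\ln\frac L{8k}\rfloor$.*

By the first part, every fixed filter of exact depth $L$ needs $\Omega(L)$ vectors at inverse-polynomial accuracy once $n$ is large. This includes truncated PPR, although PPR itself needs $O(1)$. The other two parts match Theorem 3.3.

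**Theorem 4.3 (Memory threshold).** *Fix $a\in(0,1/2]$ and $\tau\in(1,2)$. There is $c>0$ such that the following holds for large $n$, $\varepsilon=n^{-a}$, $3\le L\le n^c$ and $F\le n^c$. The least number of vectors per signal in an $\varepsilon$-framework with $U+Q\le\varepsilon^{-\tau}$ is*
$$\Theta(\min\{L,\log n\})\ \text{ for SGC},\qquad\Theta\Big(\log n\cdot\log\Big(1+\frac L{\log n}\Big)\Big)\ \text{ for the worst filter}.$$
*The constants depend only on $a$ and $\tau$.*

**Analytical challenges.** An embedding has only one number per node and signal, so queries alone cannot force more storage. We need removals that expose $\rho$ independent numbers per node, each costly to recompute.

We hide these numbers as sums of random signs in long adjacency lists. The $i$-th sum couples its node to a signal that decays like $\lambda_i^\ell$ with the level $\ell$. Each node has a twin carrying the opposite values, so an observer adjacent to both sees zero. Removing one twin's edge breaks the cancellation. The exposed signal then circulates in a small clique, where it decays at rate $\mu_j$, and the resulting embedding is row $j$ of $[K_w(\mu_j,\lambda_i)]$ applied to the hidden sums. The observers must be shared among many nodes, or they would inflate $n$ and cancel the gain.

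### 4.2 Memory of certified mechanisms

A certified mechanism only outputs a model and need not maintain embeddings. At small noise levels, it faces the same memory bound.

**Corollary 4.4.** *Fix $b\in(0,1]$, $\gamma\in(0,1)$ and $\lambda_0>0$, and let $\sigma=n^{-b}$. There is $c>0$ such that the following holds for large $n$, $3\le L\le n^c$ and $F\le n^c$. Suppose a mechanism performs $(1,\frac1{2n})$-certified removal of one edge with at most $\sigma^{-(1-\gamma)}$ expected probes, whenever feature rows and training embeddings have norm at most one. Then its memory obeys the lower bounds of Theorem 4.3, with constants depending on $b$ and $\gamma$.*

### 4.3 Update time and query time

Above the memory threshold, work can be moved from removals to queries by leaving larger residues and sampling them later. We show that the resulting exchange rate is optimal.

**Theorem 4.5 (Update–query trade-off).** *Consider 2-hop SGC with $F=1$ and $n\ge\varepsilon^{-2}\ge1$. For every integer $s\ge1$, an $\varepsilon$-framework with $S\le sn$ satisfies*
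$$U^2Q=\Omega\big((s\varepsilon)^{-2}\big).$$
*Conversely, for every integer $V\in[1,1/\varepsilon]$, some framework has $S=O(n\log n)$, $U=O(V)$ and $Q=O((\varepsilon V)^{-2}\log n)$.*

Thus polylogarithmic queries force update time $\tilde\Omega(1/\varepsilon)$ with near-linear memory, even if the embeddings are never written down. The best value of $U+Q$ is $\tilde\Theta(\varepsilon^{-2/3})$.

## 5 Conclusion

In the range of running times studied here, the per-level storage of ScaleGUN cannot be reduced by more than a constant factor up to logarithmic depth. Beyond that depth, stacks of PPR stages use less memory and are optimal. For two hops, the trade-off between update and query time is also settled up to logarithmic factors. Appendix B states what remains open.

## A Other Related Works

**Lower bounds for propagation.** Jayaram et al. (2024) count the entries that an explicitly stored PageRank vector must change on directed graphs. Banihashem et al. (2026) prove an $\Omega(1/\varepsilon)$ bound for their own push algorithm. Cui et al. (2026) prove query lower bounds without preprocessing, including an $\varepsilon^{-2/3}$ bound for effective resistance. These results do not bound auxiliary memory or cover implicit dynamic representations. The upper bound in Theorem 4.5 is the bidirectional estimator of Banerjee and Lofgren (2015) on top of dynamic push. Only its lower bound is new.

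**Systematic data structures.** A read-only input with a small auxiliary memory is the model of Gál and Miltersen (2007) and Chakraborty et al. (2018). Garg et al. (2026) derive lower bounds in it from the min-entropy of blocks of answers. Lemma C.1 is an elementary argument of that kind. Our contribution is the graph construction to which it is applied.

**Rational filters.** Rational approximation of powers and exponentials is studied by Saff et al. (1976) and Nakatsukasa and Trefethen (2018), and used on graphs by Orecchia et al. (2012) and Isufi et al. (2017). The kernel $K_w$ is the Loewner kernel of the shifted filter, whose rank governs rational realization (Antoulas & Anderson, 1986). Products of two logarithms are familiar as numerical ranks of Cauchy matrices (Beckermann & Townsend, 2017). Theorem 4.1 shows that this rank also constrains nonlinear, randomized data structures.

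## B Scope and Limitations

The hard graphs have average degree $\bar d$ larger than the time bounds they establish. The results therefore do not conflict with the $O(L^2\bar d)$ cost stated by Yi and Wei, and they say nothing about frameworks allowed that much time. The memory needed on sparse graphs remains open.

Theorems 4.1 and 4.5 use signals as large as $\sqrt{d(u)}$, which the degree-scaled norm permits. Corollary 4.4 uses unit feature rows, and we do not claim a matching certified mechanism. We also do not prove that the rank is attainable for every individual filter. All results concern edge removals, and the constants are far from practical.

## C Proofs of Theoretical Results

### C.1 Proof of Lemma 3.1

Store $q^j$ and $Aq^j$ for each state. These determine the residues
$$r^0=h-q^0,\qquad r^j=W\sum_i\Pi_{ji}q^i-q^j .$$
Initially, round $y^j$ to the nearest multiple of $\theta$, so that all residues have magnitude at most $\theta$.

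Whenever $|r^i(u)|>2\theta$, *push*: add $\theta\,\mathrm{sgn}\,r^i(u)$ to $q^i(u)$, update the sums at the neighbors of $u$, and recheck their residues. This costs $O(Bd(u))$. A push moves a reserve toward a point of $[-1,1]$ without passing it, so reserves remain multiples of $\theta$ in $[-1,1]$. Together with a work list free of duplicates, this gives the memory bound.

Since $y^j-q^j=r^j+W\sum_i\Pi_{ji}(y^i-q^i)$ for $j\ge1$, we have
$$y^j(u)=q^j(u)+\mathbb E\sum_t r^{j_t}(u_t).\tag{1}$$
Here $j_t$ follows $\Pi$ from $j$ until it stops, and $u_t$ is an independent random walk from $u$. This gives the error bound.

Let $c_i$ be the expected number of visits to $i$, summed over all starting states. Then $c_i=1+\sum_{j\ge1}c_j\Pi_{ji}$ and $\sum_ic_i\le(B+1)(H+1)$. The potential
$$\Psi=\sum_jc_j\sum_ud(u)\big(|r^j(u)|-\theta\big)_+$$
starts at zero. A push at $(i,u)$ lowers it by $c_i\theta d(u)$ through the term $-q^i(u)$. The changed neighbor sums raise it by at most $\theta d(u)\sum_{j\ge1}c_j\Pi_{ji}$. The net drop is at least $\theta d(u)$.

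A removal changes residues only at its endpoints. For $j\ge1$, the quantity $d(u)r^j(u)$ loses one neighbor term and one copy of $-q^j(u)$, so it changes by at most 2. The same bound holds for $d(u)r^0(u)=\sqrt{d(u)}\,x(u)-d(u)q^0(u)$, because $|h(u)|\le1$ before and after the removal. The offset $\theta d(u)$ changes by at most 1. Hence $\Psi$ rises by at most $6\sum_jc_j$, and $k$ removals cost $O(kB^2H/\theta)$. ∎

### C.2 Proof of Lemma 3.2

Set $\nu=1/\lceil e^{10+10/\gamma}\rceil$, $b=\lceil\gamma k/10\rceil$ and $J=b/\nu^2$. Let $J'=\lfloor2\alpha N\rfloor\in[J,2J)$. With $y=R_\alpha(\mu)$ and $u=(1-y)/2$,
$$\mu=\frac{1-2u}{1-2(1-\alpha)u}.$$
The function $f(u)=\mu^N(1-u)^{-J'}$ is analytic and nonzero on $|u|<1/2$, and
$$\log f(u)=\sum_{i\ge1}\frac{J'-N2^i(1-(1-\alpha)^i)}{i}\,u^i .$$
The first coefficient has magnitude at most 1. For $i\ge2$, both terms of the numerator lie in $[0,i2^iJ]$, so the coefficient has magnitude at most $2^iJ$. Thus $|\log f|\le\nu+8J\nu^2\le9b$ on $|u|\le\nu$. By Cauchy's estimate, the Taylor coefficients satisfy $|f_i|\le e^{9b}\nu^{-i}$.

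Define $p(y)=(1-u)^{J'}\sum_{i<b}f_iu^i$, which has degree less than $3J$. With $t=|u|/\nu$,
$$|p(y)|\le be^{9b}\max\{1,t\}^b\,|1-u|^{J'}.\tag{2}$$

*Coefficients.* On $|y|=1$ we have $|1-u|^2+|u|^2=1$, so $|1-u|^{J'}\le e^{-bt^2/2}$. Then (2) gives $|p|\le be^{9b}$ on the unit circle. The coefficients therefore have absolute sum at most $3Jbe^{9b}=O_\gamma(e^{\gamma k})$.

*Accuracy.* For $\mu\in[0,1]$ we have $u\in[0,1/2]$ and $\mu\le1-2\alpha u$. So both $\mu^N$ and $(1-u)^{J'}$ are at most $e^{-Ju}=e^{-bt/\nu}$. If $t\le1/2$, the Taylor tail of $f$ is at most $2e^{9b}t^b$. If $t>1/2$, bound $\mu^N$ and $p$ separately, using (2). In either case
$$|\mu^N-p(y)|\le(b+1)e^{9b}\big(2te^{-t/\nu}\big)^b\le(e^{10}\nu)^b\le e^{-k}.\qquad∎$$

### C.3 Proof of Theorem 3.3

Take $J$ from Lemma 3.2. Use a path of states for the vectors $W^\ell h$ with $\ell\le\min\{L,2J-1\}$. For each $M=2^iJ\le L/2$ with $i\ge0$, attach two stacks of $3J$ PPR stages with $\alpha=2^{-i-1}$, one to $h$ and one to $Wh$.

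This network has $B=O(J\log(1+L/J))$ states, which is both $O(L)$ and $O_\gamma(k\log(1+L/k))$. SGC needs at most one stack, so there $B=O(\min\{L,J\})$. Crossing a stage takes $2/\alpha$ expected steps, so $H=O(L)$.

For $\ell\ge2J$, write $t^\ell=t^{\ell\bmod2}(t^2)^{\lfloor\ell/2\rfloor}$ and apply Lemma 3.2. Summing with the weights $w_\ell$ gives a function $\tilde w$ such that $|\tilde w-w|\le e^{-k}$ on $[-1,1]$ and
$$\tilde w(W)h=\sum_j\beta_jy^j,\qquad\sum_j|\beta_j|\le\Gamma=O_\gamma(e^{\gamma k}).$$
The matrix $P$ is symmetric with spectrum in $[-1,1]$, and $\|x\|_2^2\le\sum_ud(u)\le n^2$. Hence
$$\|(\tilde w-w)(W)h\|_\infty\le\|(\tilde w-w)(P)x\|_2\le e^{-k}n=\varepsilon/2 .$$

Apply Lemma 3.1 with $1/\theta=\lceil8\Gamma(H+1)/\varepsilon\rceil$, and store $\hat z=D^{1/2}\sum_j\beta_jq^j$. Refresh $\hat z(u)$ whenever a reserve or the degree of $u$ changes. The push error is at most $\varepsilon/4$, which leaves $\varepsilon/4$ for rounding the $\beta_j$ and the output. The update time is $O(L^4\Gamma/\varepsilon)$ per signal. ∎

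### C.4 A counting lemma

**Lemma C.1.** *Let $\xi$ be uniform in $\{\pm1\}^{R\times g}$. A randomized procedure receives $S$ bits that may depend on $\xi$ and on its coins, and adaptively reads at most $Rg/8$ entries. Suppose that, with probability at least $1/2$, it estimates at least $3R/4$ of the row sums within $E$. Then*
$$S+1\ge\frac R2\log_2\frac{\sqrt g}{6(E+1)} .$$

*Proof.* Fix the coins by averaging. Put $p=(E+1)\sqrt{2/g}$. The claim is trivial unless $p<1$.

For a fixed advice string, the procedure is a decision tree. Run this tree on a uniform $\xi$. Conditioned on a leaf, the estimates are fixed and the unread entries are independent and uniform. At most $R/4$ rows are more than half read. Success therefore requires correct estimates on at least $R/2$ rows that each have at least $g/2$ unread entries.

A sum of $g'\ge g/2$ signs takes each value with probability at most $1/\sqrt{g'}$. An interval of length $2E$ contains at most $E+1$ of its values. So each such row is correct with probability at most $p$, independently of the others. A union bound over sets of rows and advice strings gives $1/2\le2^S2^Rp^{R/2}$, which implies the claim. ∎

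### C.5 Proof of Theorem 4.1

Let $\rho=\rho_w(\kappa)$, and assume $\rho\ge1$. Put
$$g=\lfloor\varepsilon^{-2}\Lambda^{-12}\rfloor,\qquad d=\rho Fg,\qquad m^+=2d\Lambda^8+1 .$$
Let $N$ be the largest multiple of $\rho F$ not exceeding $n/5$. Put $N'=N/(\rho F)$ and $N_0=\lceil N/3\rceil$. The hypotheses give
$$N\ge n/6,\qquad N'\ge m^+\ge g\ge\Lambda^2,\qquad2N_0+2\Lambda^3\le N.$$

**The graph.** There are three kinds of nodes.

*Sources.* For each class $c=(i,f)\in[\rho]\times[F]$, create nodes $(c,v,s)$ with $v\in\mathbb Z_{N'}$ and $s=\pm1$.

- Within a class, join nodes of equal sign when their indices have cyclic distance at most $d\Lambda^8$. Counting the self-loop, this gives $m^+$ neighbors.
- Within a class, join nodes of opposite sign when $v+v'\bmod N'$ lies in $\{0,\dots,m_i^--1\}$. The integer $m_i^-\in[0,m^+]$ is chosen below.

*Hidden nodes.* Create twins $(u,+)$ and $(u,-)$ for each $u\in[N]$. Draw independent uniform signs $\xi_{u,c,t}$ for $t\in[g]$. Join $(u,s)$ to $(c,\,u+t\bmod N',\,s\xi_{u,c,t})$. Every hidden node has $d$ source neighbors, and every source has $d$ hidden neighbors. Write $Y_{u,c}=\sum_t\xi_{u,c,t}$.

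*Observers.* For each type $j\in[\rho]$, create $\lceil N_0/((\Delta_j-1)\Lambda)\rceil$ cliques of size $\Delta_j\in[2,2\Lambda^2]$, with $\Delta_j$ chosen below. One member of each clique is its *reader*.

Join each observer to both twins of $\Lambda$ hidden pairs. Within a type, use disjoint sets of pairs, and cover the first $N_0$ pairs by observers that are not readers. This uses at most $2N_0+2\Lambda^3\le N$ pairs. A type-$j$ observer has degree $d_j=\Delta_j+2\Lambda\le3\Lambda^2$. The nodes of the first $N_0$ pairs have degree $d_0=d+\rho+1\le2d$.

There are at most $5N$ nodes, and we pad to $n$ with isolated nodes. Signal $f$ equals $s\sqrt{\text{degree}}$ on the sources of classes $(i,f)$, and zero elsewhere. Degrees and features do not depend on $\xi$. Number nodes that differ only in sign consecutively, so that any probe depends on at most one entry of $\xi$.

**The decay rates.** Define
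$$\lambda_i=\frac{m^+-m_i^-}{m^++m_i^-+d},\qquad\mu_j=\frac{\Delta_j-1}{d_j}+\frac1{d_j-1}.$$
As $m_i^-$ and $\Delta_j$ vary, each expression comes within $2/\Lambda$ of every point of $[0,1]$. Choose them that close to the points witnessing $\rho_w(\kappa)$.

Both partial derivatives of $K_w$ are bounded by $L^2/2$ on $[0,1]^2$. The witnessing matrix thus changes by at most $2L^3/\Lambda\le\kappa/2$ in operator norm. So $\mathbf K=[K_w(\mu_j,\lambda_i)]$ has smallest singular value at least $\kappa/2$.

By Hoeffding's inequality, all $|Y_{u,c}|\le\Lambda\sqrt g$ with probability at least $7/8$. Assume this in Steps 1–3, and put $\eta=\Lambda/\sqrt g\le2\Lambda^7\varepsilon$.

**Step 1: before the removal.** Fix a signal $f$ and let $h^k=W^kh$. Flipping all signs $s$ while fixing the observers is a graph automorphism that negates $h$. Hence twins carry opposite values, and $h^k$ vanishes on the observers.

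Let $e_k$ be the largest deviation of $h^k$ on the sources from the following profile: $s\lambda_i^k$ on class $(i,f)$, and zero on the classes of other signals. Averaging at a hidden node gives
$$\Big|h^{k+1}(u,s)-\frac s{\deg(u,s)}\sum_iY_{u,(i,f)}\lambda_i^k\Big|\le e_k+\frac1d,\tag{3}$$
where $1/d$ accounts for the self-loop. Averaging at a source gives
$$e_{k+1}\le e_k+\frac1{2\Lambda^8}\max_{u,s}|h^k(u,s)|.$$
We have $e_0=0$, and the main term in (3) has magnitude at most $\eta$. Induction gives $|h^k(u,s)|\le2\eta$ and $e_k\le k\eta/\Lambda^8$ for all $k\le L$.

**Step 2: the removal.** Fix $u\le N_0$ and $j\in[\rho]$. Remove the edge between $(u,-)$ and its type-$j$ observer $o$. Let $\mathcal C$ be the clique of $o$, and mark quantities after the removal by a tilde.

Both endpoints have zero features, so $\tilde h^0=h^0$. The difference $\delta^k=\tilde h^k-h^k$ satisfies
$$\tilde D\delta^{k+1}=\tilde A\delta^k+\tilde D(\tilde W-W)h^k .$$
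The last vector is supported on the two endpoints, and its entries have magnitude at most 2. Therefore
$$\|\tilde D\delta^k\|_1\le4k.\tag{4}$$
In particular, $|\delta^k|\le4L/d$ at every hidden node.

**Step 3: inside the clique.** Let $T_k=\sum_{v\in\mathcal C}\tilde h^k(v)$. Put $b_0=0$, and $b_k=d_0^{-1}\sum_iY_{u,(i,f)}\lambda_i^{k-1}$ for $k\ge1$. The unperturbed twin values cancel, except for that of $(u,+)$ at $o$. By (3) and (4),
$$\tilde h^{k+1}(v)=\frac{T_k}{d_j}\pm\zeta\quad(v\in\mathcal C\setminus\{o\}),\qquad\tilde h^{k+1}(o)=\frac{T_k+b_k}{d_j-1}\pm\zeta,$$
where $\zeta=5L/d+L\eta/\Lambda^8$.

The recursion on $\mathcal C$ is substochastic, so over $L$ steps the errors add up to at most $L\zeta\le2\varepsilon$ per entry. Without the errors, it gives $T_0=0$ and $T_{k+1}=\mu_jT_k+b_k/(d_j-1)$. The reader's value at level $\ell$ is then
$$\frac1{d_j(d_j-1)d_0}\sum_iY_{u,(i,f)}\sum_{p+q=\ell-3}\mu_j^p\lambda_i^q .$$
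Summing with the weights $w_\ell$, we obtain
$$\frac{\tilde z(\text{reader})}{\sqrt{d_j}}=\frac{\sum_i\mathbf K_{ji}Y_{u,(i,f)}}{d_j(d_j-1)d_0}\pm2\varepsilon.\tag{5}$$

**Step 4: decoding.** Use the preprocessed memory as advice. For each $u\le N_0$ and $j\in[\rho]$, restart from this memory and the original graph, make the removal above, and query the reader.

Suppose the $\rho$ answers for $u$ give the left side of (5) within $2\varepsilon$. This is twice the permitted error, and the slack is used in C.7. Inverting $\mathbf K$ recovers all $\rho F$ sums $Y_{u,c}$ within
$$\frac2\kappa\sqrt\rho\cdot9\Lambda^4\cdot2\rho Fg\cdot4\varepsilon\le\Lambda^5g\varepsilon\le\frac{\sqrt g}\Lambda=:E .$$

Let $R=N_0\rho F$. The expected number of probes is at most $N_0\rho(U+Q)\le Rg/64$. Stop after $Rg/8$ probes, which cuts the procedure short with probability at most $1/8$. By Markov's inequality, more than a quarter of the pairs receive a wrong answer with probability at most $4\rho/n\le1/4$. Including the Hoeffding event, the procedure succeeds with probability at least $1/2$.

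Treat the signs of the remaining pairs as coins and apply Lemma C.1. Since $E\ge1$,
$$S+1\ge\frac R2\log_2\frac\Lambda{12}\ge\frac{n\rho F}{72}\log_2\Lambda .\qquad∎$$

### C.6 Proofs of Lemma 4.2 and Theorem 4.3

*Part 1.* The Hankel matrix $[w_{p+q+3}]_{0\le p,q\le L-3}$ is anti-triangular with anti-diagonal $w_L$, so it is invertible. Every evaluation matrix of $K_w$ is its product with two Vandermonde matrices. These are invertible at $L-2$ distinct points.

*Part 2.* Let $N=L-2$ and $1\le\rho\le N$. For $0\le i,j<\rho$, take $\mu_j=e^{-j/N}$ and $\lambda_i=e^{-(\rho-1-i)/N}$. With $t_p=e^{-p/N}$,
$$K_w(\mu_j,\lambda_i)=G_{ji}\lambda_i^{N-1},\qquad G_{ji}=\sum_{p=0}^{N-1}e^{(\rho-1)p/N}t_p^{i+j}.$$
Here $\lambda_i^{N-1}\ge e^{-\rho}$. For $f(t)=\sum_ic_it^i$, we have $c^\top Gc\ge\sum_pf(t_p)^2$.

Interpolate $f$ at the points $t_p$ with $p=s\lfloor N/\rho\rfloor$, for $0\le s<\rho$. The $s$-th and $s'$-th points are at least $|s-s'|/(2e\rho)$ apart. Lagrange's formula gives
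$$\|c\|_1\le\max_p|f(t_p)|\sum_s\frac{(4e\rho)^{\rho-1}}{s!\,(\rho-1-s)!}\le(8e^2)^\rho\max_p|f(t_p)| .$$
The smallest singular value is therefore at least $e^{-\rho}(8e^2)^{-2\rho}\ge e^{-10\rho}$.

*Part 3.* Let $\rho$ be the claimed value. Put $\phi=20/k$ and $a_t=\tanh(t\phi)$ for $t\in[\rho]$. Then $1-a_t\ge e^{-2\rho\phi}\ge8k/L$. Set $w_0=w_1=w_2=0$ and
$$w_{\ell+3}=\frac1\rho\sum_t(1-a_t)a_t^\ell\qquad(0\le\ell\le L-3).$$
These weights sum to at most 1. Evaluate $K_w$ at $\mu_t=\lambda_t=a_t$.

Without the truncation at depth $L$, the matrix would be $C\,\mathrm{diag}((1-a_t)/\rho)\,C$, where
$$C_{st}=\frac1{1-a_sa_t}=\cosh(s\phi)\,\mathrm{sech}((s-t)\phi)\cosh(t\phi).$$
By Poisson summation, the Toeplitz matrix $[\mathrm{sech}((s-t)\phi)]$ has symbol
$$\frac\pi\phi\sum_{m\in\mathbb Z}\mathrm{sech}\frac{\pi(\vartheta+2\pi m)}{2\phi}\ge e^{-\pi^2/(2\phi)}\ge e^{-k/4}\qquad(|\vartheta|\le\pi).$$
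Its eigenvalues are thus at least $e^{-k/4}$. Also $(1-a_t)\cosh^2(t\phi)=1/(1+a_t)\ge1/2$. So the untruncated matrix has smallest eigenvalue at least $e^{-k/2}/(2\rho)\ge2e^{-3k/4}$, using $\rho\le L/4$.

Truncation changes each entry by at most $\max_{\ell\ge L-2}(\ell+1)e^{-8k\ell/L}\le Le^{-4k}$. It changes the operator norm by at most $L^2e^{-4k}\le e^{-3k}$, so the smallest singular value stays above $e^{-k}$. ∎

*Theorem 4.3.* Put $c_1=a(2-\tau)/30$, $k=c_1\ln n$, $\kappa=e^{-k}$ and $\Lambda=\lceil n^{2c_1}\rceil$. If $c\le c_1/5$ and $n$ is large, then Theorem 4.1 applies to time $\varepsilon^{-\tau}$, and $L\le e^{k/4}$. It gives $\Omega(\rho_w(\kappa))$ vectors per signal.

Part 2 of Lemma 4.2 yields the bound for SGC, and for the worst filter when $L<100k$. Part 3 covers $L\ge100k$. For the upper bounds, apply Theorem 3.3 with $c$ and $\gamma$ so small that $5c+2\gamma<a(\tau-1)$. ∎

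### C.7 Proof of Corollary 4.4

Put $c_1=b\gamma/100$, $c=c_1/5$, $\kappa=n^{-c_1}$, $\Lambda=\lceil n^{2c_1}\rceil$ and $\varepsilon=2\sqrt{\sigma\Lambda}$. For large $n$, the hypotheses of Theorem 4.1 hold, $\lambda_0\ge1/\Lambda$, and $\sigma^{-(1-\gamma)}\le\varepsilon^{-2}\Lambda^{-13}$. Use the graph of C.5, and train on all readers with label $+1$.

We first bound the readers outside $\mathcal C$. For a fixed signal, let $m_k$ be the sum of $d(v)|\delta^k(v)|$ over observers outside $\mathcal C$. Each hidden node has at most $\rho$ observer neighbors, so (4) gives $m_{k+1}\le m_k+4\rho k/d$. The embeddings of these readers therefore have absolute sum at most $4\rho L^2/d\le\varepsilon$.

Now multiply all features by $\varepsilon$. Source degrees are at most $\varepsilon^{-2}$, so the feature rows have norm at most one. The scaled training embeddings satisfy
$$Z:=\sum_i\|z_i\|\le\varepsilon F(2\Lambda+1)\le\varepsilon\Lambda^2\le1.$$

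The retrained model satisfies $\nabla\mathcal L=-\mathbf b$. By certification, the unlearned model $\omega$ has $\|\nabla\mathcal L(\omega)\|_\infty\le\sigma\Lambda=\varepsilon^2/4$, except with probability $2eFe^{-\Lambda^2/2}+\frac1{2n}\le\frac1n$. Moreover,
$$\nabla\mathcal L(\omega)=\lambda_0n_t\omega-\tfrac12\sum_iz_i+\tfrac12\sum_iz_i\tanh(\omega^\top z_i/2).$$
On the good event, this identity gives $\|\omega\|\le(Z+\|\nabla\mathcal L(\omega)\|)/\lambda_0\le2\varepsilon\Lambda^3$. Its last term then has norm at most $Z^2\|\omega\|/4\le\varepsilon^2/4$. Hence
$$\Big\|2\lambda_0n_t\omega-\sum_iz_i\Big\|_\infty\le\varepsilon^2 .$$

So $2\lambda_0n_t\omega/\varepsilon$ estimates the unscaled embedding of the reader of $\mathcal C$ within $2\varepsilon$ in every coordinate. Step 4 of C.5 applies, and the rank bounds finish the proof as in C.6. ∎

### C.8 Proof of Theorem 4.5

*Upper bound.* Apply Lemma 3.1 to the path $2\to1\to0$ with $\theta=1/V$. Answer a query by sampling (1). Each sample is a sum of three residues and has magnitude at most $6\theta$. By Hoeffding's inequality, $O((\theta/\varepsilon)^2\log n)$ samples suffice.

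*Lower bound.* Suppose $U^2Q<c_0(s\varepsilon)^{-2}$ for a small absolute constant $c_0$. Put
$$k=40s,\quad g=\lceil1024Q\rceil,\quad N=kg,\quad V=\lceil128U\rceil,\quad t=\lfloor n/(5V)\rfloor,\quad H=tV .$$
Since $\varepsilon^{-2}\le n$, the supposition makes $n$ large and gives $N\le n/10\le H\le n/5$.

Draw $\xi\in\{\pm1\}^{H\times N}$ uniformly, and split its columns into $k$ groups of size $g$. Create row nodes $(i,\pm)$ and hubs $(j,\pm)$, and join $(i,\pm)$ to $(j,\pm\xi_{ij})$. Add $t$ sources with feature $\sqrt{N/2}$, each adjacent to every hub $(j,+)$. All other features are zero. There are at most $5H$ nodes, and we pad to $n$. As before, a probe depends on at most one entry of $\xi$.

Make $k+1$ runs from the preprocessed memory and the original graph. Run $0$ removes nothing. Run $a\in[k]$ removes the $tg$ edges between the sources and the hubs of group $a$. Each run then queries every $(i,+)$.

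Source degrees stay at least $N/2$, so $\|h\|_\infty\le1$ throughout. In run $a$,
$$\frac{z(i,+)}{\sqrt{N+1}}=\beta_a\cdot\frac t{H+t+1}\cdot\frac{C_{i,a}}{N+1}.$$
Here $\beta_a\in[1/2,1]$ is the known value of $h$ at the sources, and $C_{i,a}$ counts the $+1$ entries of row $i$ outside group $a$. Group $0$ is empty.

A correct answer gives $C_{i,a}$ within $12\varepsilon VN$. The sum of row $i$ over group $a$ equals $2(C_{i,0}-C_{i,a})-g$, so two correct answers give it within $E=48\varepsilon VN$.

There are $R=kH\ge4sn$ such sums. The expected number of probes is at most $ktgU+(k+1)HQ\le Rg/64$. Stop after $Rg/8$ probes. With probability at least $1-\frac18-\frac8n\ge\frac12$, three quarters of the sums are estimated within $E$.

If $E\le\sqrt g/24$, then $E+1\le\sqrt g/12$, and Lemma C.1 gives $S+1\ge R/2\ge2sn$, which is impossible. Hence $48\varepsilon Vkg>\sqrt g/24$, so
$$V^2g>(1152\,k\varepsilon)^{-2}.$$
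For small $c_0$, this contradicts the supposition. ∎
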